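# The Price of Modularity in Nonlinear Efficient Coding

Claude

*Autonomous unpublished manuscript*

## Abstract

Should independent variables be encoded by separate neurons? For nonnegative, energy-efficient codes that are linear in the variables, the answer is known to be yes. Dorrell, Latham and Whittington (2026) dropped linearity and solved the problem for one variable, which gets ON and OFF channels when dense and a single channel when sparse. We ask whether these codes remain optimal when independent variables are encoded together. First, the best modular code costs at most $\sqrt{3/2}$ times the optimum, and this constant is sharp. Second, if at least two variables are ON-OFF coded, a modular code is optimal exactly when every variable is a symmetric one with its two halves rescaled. Even then, a mixed code ties with it. Finally, variables that are zero often enough are recovered by every optimal code, however many there are. The sharp threshold on the probability of being zero is $1/2$ for arbitrary amplitudes, $2\sqrt3-3$ for nonincreasing amplitude densities, and $\sqrt2-1$ for completely monotone ones. The last two constants come from a one-sided Khintchine inequality.

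## 1 Introduction

Nonnegativity and energy efficiency offer an explanation of why neurons are tuned to single variables. Among linear codes for bounded, independent, orthogonally embedded sources, the cheapest is modular: each neuron depends on one source (Whittington et al., 2023). Independence can be weakened to a condition on the range of the sources (Dorrell et al., 2025), and the embedding can be general (Dorrell et al., 2026).

These arguments rest on the offset that a linear neuron needs in order to stay nonnegative. A nonlinear neuron can rectify instead. Dorrell et al. (2026) show that the problem with unrestricted tuning curves is convex in the representational similarity matrix, and solve it for one source. We ask whether the optimal code for several independent sources is obtained by placing their individual optimal codes side by side.

First, in Section 3, we find the largest possible saving from mixing. It is $1-\sqrt{2/3}\approx18.4\%$.

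Second, in Section 4, we give a necessary and sufficient condition for modularity whenever at least two sources are ON-OFF coded. The condition concerns symmetry. Two independent exponential variables, for example, are strictly cheaper to encode in mixed neurons.

Finally, in Section 5, we study sparse sources. A source that earns a single channel when alone can lose it among independent copies of itself. We find the exact sparsity that prevents this for three standard classes of amplitude distribution. This gives an identifiability theorem for semi-nonnegative matrix factorisation that uses no sparsity penalty and no limit on the number of factors.

Proofs are in the appendices.

## 2 Efficient Codes and Their Certificates

### 2.1 The Problem

All random variables have finite variance, and sources are nonconstant. We write $|\cdot|$ for the Euclidean norm, $\|z\|=(\mathbb Ez^2)^{1/2}$, and $t_\pm=\max(\pm t,0)$.

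**Problem 1 (Nonlinear Efficient Coding; Dorrell et al., 2026).** Given a random stimulus $x\in\mathbb R^d$ and $\lambda>0$, choose any finite number of activities $z_n=z_n(x)$, readout vectors $w_n$, and a bias $b$ to minimise
$$\sum_n\big(\|z_n\|^2+\lambda|w_n|^2\big)\quad\text{subject to}\quad x=b+\sum_nw_nz_n,\qquad z_n\ge0.$$

We discard neurons with $z_n=0$ or $w_n=0$. Rescaling each remaining neuron optimally turns the loss into $2\sqrt\lambda\sum_n|w_n|\|z_n\|$. We call $\sum_n|w_n|\|z_n\|$ the *cost*, and write $C(x)$ for its infimum.

Until Theorem 6, the stimulus is a list $x=(s_1,\dots,s_d)$ of independent sources. This also covers orthogonal embeddings. A code is *modular* if each neuron depends on one source, and *mixed* otherwise. The infimal modular cost is $\sum_iC(s_i)$ (Appendix A).

**Definition 1 (Certificate).** A random vector $\Lambda$, possibly depending on extra randomness, is a certificate if
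$$\mathbb E\Lambda=0\qquad\text{and}\qquad\mathbb E(w\cdot\Lambda)_+^2\le|w|^2\quad\text{for all }w.$$

**Lemma 1 (Duality).** $C(x)=\max_\Lambda\mathbb E[x\cdot\Lambda]$ over certificates, and a function of $x$ attains the maximum. A code and a certificate are both optimal if and only if every neuron satisfies
$$(w_n\cdot\Lambda)_+=|w_n|\,z_n/\|z_n\|.\tag{1}$$

This is the standard duality for factorisation norms (Bach et al., 2008; Sahiner et al., 2021). It turns our question into one about positive parts of sums of independent variables.

### 2.2 One Source

We recall the single-source solution of Dorrell et al. (2026), together with its certificate $\xi_s$. For scalar $s$,
$$C(s)=\min_b\big(\|(s-b)_+\|+\|(s-b)_-\|\big).$$
Call $s$ an *ON-OFF source* if some minimiser $b$ makes both terms nonzero. Then
$$\xi_s=\frac{(s-b)_+}{\|(s-b)_+\|}-\frac{(s-b)_-}{\|(s-b)_-\|}.\tag{2}$$
Otherwise, after a shift and possibly a sign change, $s\ge0$ and the single channel $z=s$ is optimal.

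For a nonnegative source, define its *silence* $S=\mathbb P(s=0)$ and put $p=1-S$. Its *amplitude* $a$ has the law of $s$ given $s>0$. With $\rho=(\mathbb Ea)^2/\mathbb Ea^2$, the channel $z=s$ is optimal exactly when
$$S/p\ge\rho,\qquad\text{and then}\qquad\xi_s=\frac{s-S^{-1}(\mathbb Es)\,\mathbf 1_{s=0}}{\|s\|}.\tag{3}$$

## 3 How Much Can Mixing Save?

Splitting each coordinate into ON and OFF channels at its mean is within a factor $\sqrt2$ of optimal, even when the optimum may use signed activities. The true constant is smaller, and it also holds for multidimensional sources.

**Theorem 1 (The Price of Modularity).** For independent random vectors $s_1,\dots,s_d$,
$$C(s_1,\dots,s_d)\le\sum_iC(s_i)\le\sqrt{3/2}\;C(s_1,\dots,s_d).$$
The constant cannot be lowered, even for identically distributed scalar sources taking three values.

The extremal source has rare deviations in one direction and much rarer, larger deviations in the other. A sum of many copies averages the first kind into Gaussian noise while the second kind stays sparse. To prove sharpness, we compute the cost per source in a large population.

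**Proposition 1 (Large Populations).** Let $s_1,s_2,\dots$ be independent copies of a scalar source $s$. Let $\mathcal K$ be the set of functions $\xi$ such that $(\xi(s_1),\dots,\xi(s_n))$ is a certificate for every $n$. Then
$$\lim_{d\to\infty}\frac{C(s_1,\dots,s_d)}d=\max_{\xi\in\mathcal K}\mathbb E[s\,\xi(s)].$$
A modular code is optimal for every $d$ if and only if $\xi_s\in\mathcal K$.

Both proofs are in Appendix B.

## 4 Modularity of ON-OFF Sources

**Definition 2 (Two-Piece Symmetry).** A source is two-piece symmetric if it has the law of $b+\alpha y_+-\beta y_-$, where $y$ is symmetric about zero and $\alpha,\beta\ge0$.

For $\alpha,\beta>0$ this is a version of the two-piece construction in statistics (Fernández & Steel, 1998), here with equal mass in the two pieces. When one coefficient vanishes, it says that at least half of the mass lies at one end of the range.

**Theorem 2 (Symmetry Governs ON-OFF Modularity).** Let $s_1,\dots,s_d$ be independent scalar sources, at least two of which are ON-OFF sources. A modular code is optimal if and only if every source is two-piece symmetric. In that case a mixed code is also optimal.

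The proof is in Appendix C. Each ON-OFF pair uses all the variance that a certificate allows. Two such pairs therefore force every linear combination of their certificates to have positive and negative parts of equal norm, and this forces symmetry.

## 5 When Are Sparse Sources Recovered?

Now let the sources be nonnegative. The *direct code* is $z_i=s_i$. A code *recovers the sources* if each neuron's activity is a multiple of one source and its readout points along that source's embedding.

**Crowding.** The single-source condition (3) does not suffice in a population.

**Theorem 3 (Crowding).** If the direct code is optimal for $n+1\ge2$ independent copies of a source with $0<S<1$, then
$$\Big(\frac Sp\Big)^2\Big(\rho+(1-\rho)\frac{1-S^n}{np}\Big)\ge\rho^2.\tag{4}$$
In particular, optimality at every population size requires $S/p\ge\sqrt\rho$.

**Sharp Thresholds.** The square root gives the exact threshold in each of the following classes. A completely monotone density is a mixture of exponential densities.

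| Class of amplitudes | Threshold $S^*$ | Template amplitude, with $\mathbb Ea^2=1$ |
|---|---|---|
| Arbitrary | $1/2$ | $a=1$ |
| Nonincreasing density on $(0,\infty)$ | $2\sqrt3-3\approx0.464$ | Uniform on $[0,\sqrt3]$ |
| Completely monotone density | $\sqrt2-1\approx0.414$ | Exponential with rate $\sqrt2$ |

**Theorem 4 (Recovery Thresholds).** Fix a row of the table. Take any number of independent nonnegative sources with amplitudes in that class and silences $S_i$.

1. If every $S_i\ge S^*$, the direct code is optimal.
2. If every $S_i>S^*$, every optimal code recovers the sources.
3. For every $S<S^*$ sufficiently close to $S^*$, the class contains a source with silence $S$ that is optimally given one channel when alone, but for which no modular code of sufficiently many independent copies is optimal.

Consider identically distributed sources with exponential amplitudes, so that $\rho=1/2$. There are three regimes.

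- For $S<1/3$, two sources already mix, by Theorem 2.
- For $1/3\le S<\sqrt2-1$, each source alone has one channel, but large populations mix. By (4), three sources suffice at $S=0.35$, and fifteen at $S=0.4$.
- For $S\ge\sqrt2-1$, the direct code is optimal at every size.

The main step in Theorem 4 is the following inequality.

**Theorem 5 (One-Sided Khintchine Inequality).** Fix a row of the table. Let $\eta_1,\eta_2,\dots$ be independent, each equal to $-1$ with probability $S^*$ and otherwise distributed as the template amplitude. For all real $w_1,\dots,w_n$,
$$\mathbb E\Big(\sum_kw_k\eta_k\Big)_+^2\le(1-S^*)\sum_kw_k^2.$$

Equality holds for $w=(1,0,\dots,0)$, and to second order around that point, so the proof must control third-order terms.

**Finite Data and Non-Orthogonal Mixing.** Above the threshold, recovery remains exact under perturbation.

**Theorem 6 (Stable Identifiability).** Under the hypotheses of Theorem 4(2), there is $\delta>0$, depending on the sources, such that the following holds almost surely for all sufficiently large $N$. For every matrix $A$ with unit columns and $\|A^TA-I\|_{\rm op}<\delta$, every optimal code for the empirical distribution of $N$ independent samples of $x=As$ recovers the sources.

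Some restriction on $A$ is needed: recovery requires $A_i\cdot A_j\le\mathbb E[s_is_j]/(\|s_i\|\|s_j\|)$. Theorems 3, 4 and 6 are proved in Appendix D, and Theorem 5 in Appendix E.

**Previous Work.** The modularity theorems of Whittington et al. (2023) and Dorrell et al. (2025; 2026) assume an affine encoder. The corrected version of the first paper makes this hypothesis explicit and gives a counterexample to its original statement. Zhou & Klindt (2026) obtain axis-aligned neurons from nonlinear encoders in a classification model, with exactly as many neurons as sources. For an L1 activity penalty, Dorrell (2026) finds a single-source threshold of $1/2$, but wide optimal codes then assign a neuron to each ray of the data. With the squared penalty, Theorems 4 and 6 give recovery with both the encoder and the width unrestricted.

## 6 Discussion

Once neurons can rectify, independence no longer guarantees modularity, although it limits the saving from mixing to $18.4\%$. In this model, energy efficiency never forces two independent ON-OFF variables into separate neurons. It does force sufficiently sparse variables into separate neurons.

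**Literature: Moment Inequalities.** Pinelis (2007; 2013) gives exact inequalities for sums of asymmetric variables, and bounds the second moment of the positive part using third moments. Havrilla & Tkocz (2020) prove sharp Khintchine inequalities for symmetric discrete variables. Our comparison is between a sum and the positive parts of its own summands. We use Lindeberg's replacement method, and the familiar reduction to a template through scale mixtures (e.g. Eskenazis et al., 2018).

**Limitation 1: Remaining Distributions.** With fewer than two ON-OFF sources, we have no closed-form criterion covering every finite family. The condition $S/p\ge\sqrt\rho$ is not sufficient for every amplitude law (Appendix E.4).

**Limitation 2: Quantitative Recovery.** Theorem 6 gives no sample complexity and concerns global optima. It does not say that a learning rule finds them.

## A Certificates

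**Proof of Lemma 1.** For any code and certificate,
$$\mathbb E[x\cdot\Lambda]=\sum_n\mathbb E[z_n\,w_n\cdot\Lambda]\le\sum_n\|z_n\|\,\|(w_n\cdot\Lambda)_+\|\le\sum_n\|z_n\||w_n|,$$
with equality exactly under (1).

For a vector-valued function $y$ of $x$, let $\tilde C(y)$ be the infimal cost of decoding $y$ from nonnegative functions of $x$. This functional is sublinear and at most $\sqrt2\sum_i\|y_i\|$. By the Hahn–Banach and Riesz theorems, there is $\Lambda(x)$ with $\mathbb E[y\cdot\Lambda]\le\tilde C(y)$ for all $y$, with equality at $y=x$. Constant $y$ gives $\mathbb E\Lambda=0$. Taking $y=w(w\cdot\Lambda)_+$ gives $\|(w\cdot\Lambda)_+\|\le|w|$. ∎

**Lemma 2 (Tight Directions).** If $\Lambda$ is a certificate and $\mathbb E(u\cdot\Lambda)_+^2=|u|^2=1$, then for every $v$,
$$\mathbb E[(u\cdot\Lambda)_+\,v\cdot\Lambda]=u\cdot v,\qquad\mathbb E[\mathbf 1_{u\cdot\Lambda>0}(v\cdot\Lambda)^2]\le|v|^2.$$

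*Proof.* Put $X=u\cdot\Lambda$ and $Y=v\cdot\Lambda$. On $\{X>0\}$, the quantities $(X+tY)_+^2$ and $(X+tY)^2$ differ by at most $t^2Y^2\mathbf 1_{|tY|>X}$. Dominated convergence gives
$$|u+tv|^2\ge1+2t\,\mathbb E[X_+Y]+t^2\,\mathbb E[\mathbf 1_{X>0}Y^2]+o(t^2).$$
Compare coefficients, using both signs of $t$. ∎

**Modular Cost.** In a modular code, condition the decoding equation for $s_i$ on $s_i$. The other sources' neurons become constants, leaving a code for $s_i$. Hence the cost is at least $\sum_iC(s_i)$, and equality requires each readout to vanish outside its own source's coordinates. Concatenating single-source codes gives the matching upper bound.

**One Source.** The convex function $F(b)=\|(s-b)_+\|+\|(s-b)_-\|$ attains its minimum in the closed convex hull of the support of $s$. At an interior minimiser, $F'(b)=0$ says that (2) has mean zero. So (2) is a certificate, and it satisfies (1).

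At a lower endpoint placed at zero, $F'(0+)=\sqrt S-\mathbb Es/\|s\|$. This is nonnegative exactly when $S/p\ge\rho$, which also says that the variable in (3) has $\mathbb E(\xi_s)_-^2\le1$. It is then a certificate satisfying (1).

In both cases, (1) and the zero mean show that $\xi_s$ is the only optimal certificate that is a function of $s$.

## B The Price of Modularity

### B.1 A Symmetrisation Identity

Let $\phi(t)=t|t|$, so that $t_+^2=(t^2+\phi(t))/2$. For mean-zero $X$, define the even function
$$h_X(t)=\mathbb E\big[\operatorname{sgn}(X)\,(|X|-|t|)_+^2\big].$$
The symbols $\varepsilon,\varepsilon_j$ denote independent fair signs. Checking the cases $|x|\le|t|$ and $|x|>|t|$ gives
$$\tfrac12[\phi(t+x)-\phi(t-x)]=2|t|x+\operatorname{sgn}(x)(|x|-|t|)_+^2.$$
Thus, for $Y$ independent of $X$,
$$\mathbb E\phi(Y+X)-\mathbb E\phi(Y+\varepsilon X)=\mathbb Eh_X(Y).\tag{5}$$
Given independent mean-zero $X_k$, insert signs one at a time. The final sum is symmetric, so
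$$\mathbb E\phi\Big(\sum_kX_k\Big)=\sum_k\mathbb Eh_{X_k}(Y_k),\qquad Y_k=\sum_{j<k}\varepsilon_jX_j+\sum_{j>k}X_j.\tag{6}$$
Since $h_X\le\mathbb EX_+^2$, we obtain
$$\mathbb E\Big(\sum_kX_k\Big)_+^2\le\sum_k\mathbb E(X_k)_+^2+\frac12\sum_k\mathbb E(X_k)_-^2.\tag{7}$$

Take optimal certificates $\Lambda_i(s_i)$ for the individual sources, and apply (7) to $X_i=w_i\cdot\Lambda_i$. It shows that $\sqrt{2/3}\,(\Lambda_1,\dots,\Lambda_d)$ is a certificate. This proves the second inequality of Theorem 1. The first follows by concatenating codes.

### B.2 Proof of Proposition 1

Each $\xi\in\mathcal K$ gives $C(s_1,\dots,s_d)\ge d\,\mathbb E[s\xi]$.

Conversely, average an optimal certificate $\Lambda(s_1,\dots,s_d)$ over simultaneous permutations of its inputs and outputs. It stays optimal, and $\mathbb E[\Lambda_i\mid s_i]=\xi^{(d)}(s_i)$ for a single function $\xi^{(d)}$. The cost per source is $\mathbb E[s\xi^{(d)}]$, and $\|\xi^{(d)}\|^2\le\|\Lambda_i\|^2\le2$.

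Fix $n\ge2$. For disjoint sets $B$ of $n-1$ indices other than $i$, consider
$$\mathbb E[\Lambda_i\mid s_i,s_B]-\xi^{(d)}(s_i).$$
These are projections of $\Lambda_i$ onto mutually orthogonal subspaces, and they have equal norms. Each squared norm is therefore at most $2/\lfloor(d-1)/(n-1)\rfloor$. Conditioning on $s_1,\dots,s_n$ and using Jensen's inequality gives, for fixed $w$,
$$\Big\|\Big(\sum_{i\le n}w_i\xi^{(d)}(s_i)\Big)_+\Big\|\le|w|+o(1).$$
The left side is convex and continuous in $\xi^{(d)}$, so every weak subsequential limit lies in $\mathcal K$. This proves the formula. The last claim follows from the uniqueness of $\xi_s$. ∎

### B.3 Sharpness

Let $E_1,E_2$ be disjoint events of probabilities $n^{-1/2}$ and $n^{-2}$. Set
$$U=n^{1/4}\mathbf 1_{E_1},\qquad V=n\mathbf 1_{E_2},\qquad s=2V-U.$$
As $n\to\infty$, the centred variables $\bar U,\bar V$ become orthonormal. The certificate $(\bar V-\bar U)/(1+n^{-1/4})$ shows that $C(s)\ge3-o(1)$.

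Every $\xi\in\mathcal K$ has the form $\beta\bar V-\alpha\bar U$, with bounded coefficients because $\|\xi\|^2\le2$. Over $n$ independent copies,
$$n^{-1/2}\sum_i\xi(s_i)=\beta V'-\alpha U'-\beta n^{-1/2},$$
where $V'=n^{-1/2}\sum_iV_i$ and $U'=n^{-1/2}\sum_i\bar U_i$.

We have $V'\ge0$, $\|V'\|\to1$ and $\mathbb P(V'\ne0)\le1/n$. The normalised binomial $U'$ converges to a standard Gaussian together with its second moment, so $U'^2$ is uniformly integrable. Thus $\|U'\mathbf 1_{V'\ne0}\|\to0$, and the certificate inequality gives
$$\beta_+^2+\alpha^2/2\le1+o(1).$$
By Cauchy–Schwarz, $\mathbb E[s\xi]=2\beta+\alpha+o(1)\le\sqrt6+o(1)$. Proposition 1 now gives cost ratios approaching $3/\sqrt6=\sqrt{3/2}$. ∎

## C ON-OFF Sources

We prove Theorem 2.

**Sufficiency.** Realise Definition 2 with independent $y_i$, and put $\Lambda_i=\sqrt2\,y_i/\|y_i\|$. Each $w\cdot\Lambda$ is symmetric with second moment $2|w|^2$, so $\Lambda$ is a certificate. The neurons $(y_i)_\pm$ that have nonzero coefficients form a modular code satisfying (1).

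**Necessity.** Suppose a modular code is optimal. Then so is the concatenation of the codes of Section 2.2. By (1), an optimal certificate has $\Lambda_i=\xi_i:=\xi_{s_i}$ for every ON-OFF source.

Label any two ON-OFF sources $1$ and $2$. The variable $w_1\xi_1+w_2\xi_2$ has second moment $2|w|^2$, and each of its two parts has second moment at most $|w|^2$. Hence $\mathbb E\phi(w_1\xi_1+w_2\xi_2)=0$ for all $w$. With $h=h_{\xi_1}$, identity (5) gives
$$\mathbb Eh(t|\xi_2|)=0\qquad(t>0).$$

On $[0,\infty)$ we have $h(0)=h'(0)=0$ and, almost everywhere,
$$h''(t)=2\,[\mathbb P(\xi_1>t)-\mathbb P(\xi_1<-t)].$$
Thus $|h(t)|\le\min(t^2,1)$. For $0<q<2$, Fubini's theorem gives
$$0=\int_0^\infty\mathbb Eh(t|\xi_2|)\,t^{-q-1}dt=\mathbb E|\xi_2|^q\int_0^\infty h(t)\,t^{-q-1}dt.$$
The last integral is analytic on $0<\operatorname{Re}q<2$, so it vanishes throughout that strip. On $\operatorname{Re}q=1$ it is the Fourier transform of the integrable function $e^{-v}h(e^v)$. Therefore $h=0$, and the formula for $h''$ shows that $\xi_1$ is symmetric. By (2), $s_1$ is two-piece symmetric.

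If $s_j$ is not an ON-OFF source, normalise it as in Section 2.2, so that $(\Lambda_j)_+=s_j/\|s_j\|$. Lemma 2 with $u=e_j$ and $v=e_1$ gives $2\,\mathbb P(s_j>0)\le1$. So $s_j$ is also two-piece symmetric.

**A Mixed Optimum.** For $i=1,2$, write $s_i=b_i+\alpha_i(\xi_i)_+-\beta_i(\xi_i)_-$. Let $\tau>0$ be the least of the four coefficients. Reducing each by $\tau$ saves cost $4\tau$. Restore the missing signal using
$$\tau(\xi_1e_1+\xi_2e_2)=\tau\sum_{u=(\pm e_1\pm e_2)/\sqrt2}u\,(u_1\xi_1+u_2\xi_2)_+,$$
which costs $4\tau$. The new code is optimal and has readouts off the axes. By Appendix A it is mixed. ∎

## D Sparse Sources

### D.1 Proof of Theorem 3

Normalise $\|s_i\|=1$, so that $\mathbb Ea^2=1/p$ and $(\mathbb Es_i)^2=p\rho$. An optimal certificate has $(\Lambda_i)_+=s_i$. Write $\Lambda_1=s_1-D$, where $D\ge0$ vanishes unless $s_1=0$. For $j\ne1$, Lemma 2 gives
$$\mathbb E[s_jD]=p\rho,\qquad\mathbb E[\mathbf 1_{s_j>0}D^2]\le1-p=S.$$
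Let $T=\sum_{j\ne1}s_j$ and $K=\sum_{j\ne1}\mathbf 1_{s_j>0}$. Summing over $j$ and applying Cauchy–Schwarz,
$$(np\rho)^2=(\mathbb E[TD])^2\le\mathbb E[KD^2]\;S\,\mathbb E[T^2/K;\,K>0].$$
Here $\mathbb E[KD^2]\le nS$. Conditioning on $K$ gives
$$\mathbb E[T^2/K;\,K>0]=np(\mathbb Ea)^2+(1-S^n)\operatorname{Var}a=n\rho+\frac{(1-S^n)(1-\rho)}p.$$
Rearranging gives (4). ∎

### D.2 Proof of Theorem 4

**Optimality.** A positive variable with nonincreasing density is a uniform variable times an independent positive scale. With a completely monotone density, it is an exponential variable times such a scale. These are the theorems of Khintchine and Bernstein (Feller, 1971, V.9 and XIII.4).

Put $p^*=1-S^*$. In each row we can therefore realise
$$s_i=g_i(\eta_i)_+,\qquad g_i\ge0,\qquad\mathbb P(g_i=0)=1-p_i/p^*,$$
with all the $g_i$ and $\eta_i$ independent. Set $\Lambda_i=g_i\eta_i/\|s_i\|$. It has mean zero, because each template satisfies $p^*\mathbb Ea=S^*$. Conditioning on $g$ and applying Theorem 5,
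$$\mathbb E(w\cdot\Lambda)_+^2\le\sum_iw_i^2\,\frac{p^*\mathbb Eg_i^2}{\|s_i\|^2}=|w|^2.$$
The direct code satisfies (1), so it is optimal.

**Uniqueness.** Now suppose every $\mathbb P(g_i=0)>0$. We claim that if $u\ne0$ and $(u\cdot\Lambda)_+$ is a function of $s$, then $u$ is a positive multiple of a basis vector.

Suppose $u_j<0$, and condition on all the other $g_k$ vanishing. Both $\{g_j=0\}$ and $\{g_j>0,\eta_j=-1\}$ give $s=0$. But $(u\cdot\Lambda)_+$ is zero on the first event and positive on the second, a contradiction.

Suppose instead that $u_i,u_j>0$ with $i\ne j$. Condition on $s_i>0$ and on $g_k=0$ for $k\ne i,j$. The same two events give the same law of $s$. On the first, $(u\cdot\Lambda)_+=u_is_i/\|s_i\|$, and on the second it is strictly smaller. This proves the claim.

By (1), the claim applies to every readout of every optimal code, and the corresponding activity is proportional to a source.

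**Sharpness.** In the first row, choose an amplitude with $\rho=S/p<1$. Then (3) holds and (4) fails at $n=2$. In the other rows, use the template, for which $\rho=3/4$ or $1/2$ and $S^*/p^*=\sqrt\rho$. Whenever $\rho\le S/p<\sqrt\rho$, (3) holds and (4) fails for large $n$. In each case the direct code is a cheapest modular code but is not optimal. ∎

### D.3 Proof of Theorem 6

With $\Lambda$ as above, put $\xi=\mathbb E[\Lambda\mid s]$. This is a certificate by Jensen's inequality, and $\xi_i=s_i/\|s_i\|-c_i\mathbf 1_{s_i=0}$ with $c_i>0$. It satisfies two strict inequalities.

(a) $p_i\,\mathbb E\xi_j^2\le p_i\,\mathbb E\Lambda_j^2=p_i/p^*<1$.

(b) $\mathbb E(u\cdot\xi)_+^2<1$ for every unit vector $u\notin\{e_1,\dots,e_d\}$.

To see (b), suppose $z=(u\cdot\xi)_+$ has norm one. Then $\mathbb E[z\,u\cdot\Lambda]=1$, which forces $(u\cdot\Lambda)_+=z$. The claim in D.2 makes $u$ a basis vector.

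Write $\hat{\mathbb E}$ for the sample average, $\hat s_i=s_i/(\hat{\mathbb E}s_i^2)^{1/2}$, and $M=A^TA$. Define
$$\Gamma_j=\hat s_j-\mathbf 1_{s_j=0}\Big(\beta_{jj}+\sum_{i\ne j}\beta_{ji}\mathbf 1_{s_i>0}\Big),$$
choosing the coefficients so that $\hat{\mathbb E}\Gamma_j=0$ and $\hat{\mathbb E}[\hat s_i\Gamma_j]=M_{ij}$ for $i\ne j$.

In the population limit this linear system is invertible. Indeed, centring the $\hat s_i$ by means of the first equation makes it triangular, and $\operatorname{Cov}(s_i,\mathbf 1_{s_i>0})>0$. At $M=I$ its solution is $\Gamma=\xi$. So, almost surely as $N\to\infty$ and $M\to I$, we have $|\Gamma-\xi|\le o(1)(1+|\xi|)$ uniformly. In particular, eventually $\Gamma_j\le-c$ on $\{s_j=0\}$, where $c=\min_ic_i/2$.

For $u=e_i+y$ with $y\perp e_i$ and $|y|\le\tau$, we have pointwise
$$(u\cdot\Gamma)_+^2\le\hat s_i^2+2\hat s_i\,y\cdot\Gamma+(y\cdot\Gamma)^2\big(\mathbf 1_{s_i>0}+\mathbf 1_{|\Gamma|>c/\tau}\big).$$
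After averaging, the constant and linear terms match those of $u^TMu$. Hence
$$\hat{\mathbb E}(u\cdot\Gamma)_+^2-u^TMu\le y^T\big(\hat{\mathbb E}[\mathbf 1_{s_i>0}\Gamma\Gamma^T]-M\big)y+|y|^2\,\hat{\mathbb E}\big[|\Gamma|^2\mathbf 1_{|\Gamma|>c/\tau}\big].$$
By (a), the matrix converges on $e_i^\perp$ to a negative definite one. Since $|\xi|^2$ is integrable, we can fix $\tau$ so small that the right side is eventually negative for all such $y\ne0$.

The remaining directions form a compact set, on which we use (b). Convergence there is uniform, because the maps $u\mapsto(\hat{\mathbb E}(u\cdot\Gamma)_+^2)^{1/2}$ are uniformly Lipschitz. Thus, for a small deterministic $\delta$ and all large $N$,
$$\hat{\mathbb E}(u\cdot\Gamma)_+^2\le u^TMu,$$
with equality only on the nonnegative coordinate axes.

Put $\hat\Lambda=AM^{-1}\Gamma$. If $w=Au+w_\perp$ with $A^Tw_\perp=0$, then $w\cdot\hat\Lambda=u\cdot\Gamma$ and $|w|^2=u^TMu+|w_\perp|^2$. So $\hat\Lambda$ is a certificate that is tight only along the columns $A_i$, and $(A_i\cdot\hat\Lambda)_+=\hat s_i$. Lemma 1 completes the proof. ∎

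For the necessary condition on $A$, apply Lemma 2 to an optimal certificate with $u=A_i$ and $v=A_j$, and use $A_j\cdot\Lambda\le s_j/\|s_j\|$.

## E The One-Sided Khintchine Inequality

In the first row of the table the sum is symmetric, and Theorem 5 is an equality. For the other rows, write $S=S^*$ and $p=1-S$, and note that $\mathbb E\eta=0$ and $\mathbb E\eta^2=1$. With $h_0=p-S$, we must show
$$\mathbb E\phi\Big(\sum_kw_k\eta_k\Big)\le h_0\sum_kw_k^2.\tag{8}$$

### E.1 Reduction to a One-Parameter Bound

Put $h=h_\eta$. For $t\ge0$ we have $h(t)=p\,\mathbb E(a-t)_+^2-S(1-t)_+^2$. Since $p\,\mathbb Ea=S$,
$$h(t)=h_0(1+t^2)-p\,\mathbb E(t-a)_+^2\qquad(0\le t\le1).$$
So $h$ is concave as a function of $t^2$ on $[0,1]$. It is nonnegative and nonincreasing on $[1,\infty)$, and $h(0)>0$. Hence $h\ge0$, and $h$ rises to a maximum $h_*$ at some $t_*\le1$ and then falls.

Drop the zero weights and normalise $|w_1|=1\ge|w_k|$. Let $r^2=\sum_{k\ge2}w_k^2$; the case $r=0$ is immediate. Define $\theta(r)$ by
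$$h(\min(r,t_*))=h_0(1+r^2)-r^2\theta(r).$$
Then
$$\theta(r)\ge h_0-\frac{h_*-h_0}{r^2},\qquad\theta(r)=\theta_0(r):=p\,\mathbb E(1-a/r)_+^2\quad\text{for }r\le t_*.\tag{9}$$

Apply (6), using $h_{w\eta}(t)\le w^2h(t/|w|)$. The function $h(\min(|t|,t_*))$ dominates $h$ and is concave in $t^2$. By Jensen's inequality, the first term of (6) is at most $h_0(1+r^2)-r^2\theta(r)$.

For $k\ge2$, put $w=|w_k|\le\min(r,1)$. Then $Y_k$ has the law of $\varepsilon\eta+R$, where $R$ is independent of $\varepsilon\eta$ and $\mathbb ER^2=r^2-w^2$. So $\mathbb Eh(Y_k/w)=J_1+J_2$, where
$$J_1=p\,\mathbb Eh\Big(\frac{\varepsilon a+R}w\Big),\qquad J_2=S\,\mathbb Ej(R),\qquad j(x)=\frac12\Big[h\Big(\frac{1-x}w\Big)+h\Big(\frac{1+x}w\Big)\Big].$$
Inequality (8) follows once we prove
$$J_1+J_2\le\theta(r).\tag{10}$$

### E.2 Uniform Amplitudes

Here $h_0=7-4\sqrt3$, and $h(t)=h_0(1+t^2)-\kappa t^3$ on $[0,1]$, with $\kappa=p/(3\sqrt3)$. Thus $t_*=2h_0/(3\kappa)$, $h_*<0.077$, $h_*-h_0<0.0052$ and $h(1)<0.041$. Since $\theta(r)=\kappa r$ up to $t_*$ and increases thereafter, $\theta(r)\ge\min(0.1r,\,0.047)$.

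The density of $\varepsilon a$ is at most $1/(2\sqrt3)$, and $\int_{\mathbb R}h=\frac23\mathbb E\eta^3=S/3$. Therefore
$$J_1\le\frac{pSw}{6\sqrt3}\le0.024\,w.$$

One argument in $j$ has absolute value at least one, so $Sj\le S(h_*+h(1))/2<0.028$. Moreover, $j(x)\ne0$ requires $1<|x|+\sqrt3\,w\le2\sqrt{x^2+w^2}$. Markov's inequality gives
$$J_2\le0.028\min(1,4r^2).$$

For $r\le0.6$, these bounds give $J_1+J_2\le\min(0.08r,\,0.043)\le\theta(r)$. For $r\ge0.6$, they give $J_1+J_2\le0.052$, while (9) gives $\theta(r)>0.057$. This proves (10).

### E.3 Exponential Amplitudes

Write $\ell=\sqrt2$. Then $S=\ell-1$, $p=2-\ell$, $h_0>0.1715$, and
$$h(t)=pe^{-\ell t}-S(1-t)_+^2,\qquad\theta_0(u)=p\,\frac{1-\ell u+u^2-e^{-\ell u}}{u^2}.$$
The maximiser solves $1-t=e^{-\ell t}$, so $0.52<t_*<0.53$. Since $h(0.52)<0.1854$ and $h'<0.01$ on this interval, $h_*<0.1855$ and $h_*-h_0<0.014$. Fix $u$ with $w\le u\le1$.

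**Bounding $J_1$.** The function $\bar h(t)=h(\max(|t|,t_*))$ is nonincreasing in $|t|$, and
$$h\le\bar h\le h+0.014\,\mathbf 1_{|t|<0.53}.$$
The density of $\varepsilon a$ is also even and nonincreasing in $|t|$, so $\mathbb E\bar h((\varepsilon a+x)/w)$ is largest at $x=0$. Using $\mathbb P(a<0.53u)\le0.53\,\ell u$,
$$J_1\le p\,\mathbb E\bar h(a/u)\le B_1(u):=\frac{p^2u}{1+u}-S\theta_0(u)+0.0062\,u.$$

**Bounding $J_2$.** The function $j$ is even, and replacing $x>1$ by $(2-x)_+$ does not decrease it. On $[0,1-w]$ it equals $pe^{-\ell/w}\cosh(\ell x/w)$, which increases. So its maximum occurs at $x=1-wt$ for some $t\in[0,1]$. With $\gamma=e^{-2\ell(1/w-1)}$,
$$2j(x)=(1-\gamma)h(t)+\gamma\big[2pe^{-\ell}\cosh(\ell(1-t))-S(1-t)^2\big].$$
The bracket is convex in $(1-t)^2$. Its endpoint values are $2pe^{-\ell}\approx0.285$ and $h_0+pe^{-2\ell}\approx0.206$. Since $Sh_*/2<0.0385$ and $Spe^{-\ell}<0.0590$,
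$$J_2\le S\max j\le B_2(u):=0.0385+0.0205\,e^{-2\ell(1/u-1)}.$$

**The Range $r\ge1/2$.** Evaluate $B_1$ and $B_2$, and use $\theta(r)\ge0.1715-0.014/r^2$.

| Range of $r$ | $u$ | $B_1(u)\le$ | $B_2(u)\le$ | $\theta(r)\ge$ |
|---|---|---|---|---|
| $[0.9,\infty)$ | 1 | 0.0947 | 0.0590 | 0.1542 |
| $[0.75,0.9]$ | 0.9 | 0.0911 | 0.0535 | 0.1466 |
| $[0.6,0.75]$ | 0.75 | 0.0846 | 0.0465 | 0.1326 |
| $[0.55,0.6]$ | 0.6 | 0.0762 | 0.0417 | 0.1252 |
| $[0.5,0.55]$ | 0.55 | 0.0729 | 0.0406 | 0.1155 |

Every row gives (10).

**The Range $r\le1/2$.** Here $\theta=\theta_0$, and Taylor's theorem gives $\theta_0(r)\ge p(\ell r/3-r^2/6)$. Taking $u=r$,
$$\theta(r)-J_1\ge r\,q(r),\qquad q(r)=p\Big(\frac23-\frac{\ell r}6\Big)-\frac{p^2}{1+r}-0.0062.$$
The function $q$ is concave, with $q(0)>0$ and $q(1/2)>0.085$. Hence $\theta(r)-J_1\ge0.17r^2$. Since $\mathbb ER^2+w^2=r^2$, it remains to show that
$$Sj(x)\le0.17(x^2+w^2).$$

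If $x^2+w^2\ge1/4$, this follows from $B_2(1/2)<0.04$. Otherwise put $y=(1-|x|)/w>1$. Cauchy–Schwarz gives $1=(|x|+wy)^2\le(x^2+w^2)(1+y^2)$. The ratio $e^{\ell y}/(1+y^2)$ is increasing and exceeds $2$ at $y=1$. Therefore
$$Sj(x)\le Sp\,e^{-\ell y}\le\frac{Sp}{2(1+y^2)}\le0.13(x^2+w^2).$$
This proves (10), and with it Theorem 5. ∎

### E.4 Amplitude Shape Matters

Take any amplitude with $\mathbb Ea^2=1$, and set $S/p=\mathbb Ea=\sqrt\rho$. Define $\eta$ from this amplitude and silence as before, so that $\xi_s=\eta/\sqrt p$. Direct expansion gives
$$\mathbb E(\eta_1+\eta_2)_+^2=2p+pS\,\mathbb E\phi(a-1).$$
If $a=1/2$ with probability $32/35$ and $a=3$ otherwise, then $\mathbb E\phi(a-1)=4/35>0$, so $\xi_s\notin\mathcal K$. By Proposition 1, large populations of this source mix even though $S/p=\sqrt\rho$.
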